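# The Multipath Effect in Acyclic Influence Networks: An Exact Path-Packing Formula and Estimation of Failure Probabilities up to a Small Change in Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Influence can reach a user along exponentially many overlapping paths. For acyclic networks in the independent cascade model, we determine exactly how these paths combine. If $q$ is the probability that the user is not influenced, then $-\ln q$ is the value of a fractional path packing with random capacities that hold in conditional expectation. Approximating $q$ in these networks is #BIS-hard. Nevertheless, the formula gives a randomized quasi-polynomial algorithm, for each fixed $\varepsilon$, that estimates $q$ within a factor $e^{\varepsilon}$ up to a factor $1-\varepsilon$ in the transmission rates. It covers every acyclic network, however small $q$ is. As a by-product, the logarithm of the number of independent sets in a bipartite graph has a randomized polynomial-time approximation scheme.**

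***Index Terms*—Independent cascade, multipath effect, friend recommendation, network unreliability, approximate counting.**

## I. Introduction

A recommendation system that aims to increase a user's influence must know whom that user already reaches. Zheng and Wu [1] identified the *multipath effect* as the central difficulty. Their method collects the top paths from the given user $v_0$ to a target $v$ into a directed acyclic graph (DAG). Their analysis then treats the paths as independent.

Let $q$ be the *failure probability*, i.e., the probability that $v$ is not influenced. For independent paths $P$ with success probabilities $p_P$, we have

$$-\ln q=\sum_P-\ln(1-p_P).\tag{1}$$

Real paths share edges, so Eq. 1 fails even in a DAG. This raises two questions. What is the correct rule for adding the contributions of overlapping paths? Can that rule be evaluated efficiently?

The quantity $q$ is all that new friendships can still gain at $v$, and for a popular user it can be exponentially small. Monte-Carlo simulation needs about $1/q$ runs to observe one failure. Approximation schemes for $1-q$ are now known [5, 6], but they do not resolve a small $q$. In fact, approximating $q$ in a DAG is at least as hard as approximately counting independent sets in bipartite graphs (#BIS) [5], which is conjectured to have no efficient algorithm [7].

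We answer the first question exactly for DAGs. Give each edge an independent random capacity, and reveal the capacities in topological order. Pack paths so that the *conditional expected* load of each edge, at the moment it is revealed, fits within its capacity. The largest expected amount that can be packed is $-\ln q$.

This is an exponentially large optimization problem. However, reducing the transmission rates slightly lets us smooth an optimal packing until low-degree polynomials describe its loads. That gives an approximate answer to the second question.

The contributions are as follows:

- We prove the exact path-packing formula for every DAG (Theorem 1).
- For every DAG of size $N$, we estimate $q$ within a factor $e^\varepsilon$, up to a factor $1-\varepsilon$ in the rates, in randomized time $(N/\varepsilon)^{O(\varepsilon^{-1}\log(N/\varepsilon))}$ (Theorem 2). Degrees, weights and path lengths are unrestricted.
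- With no change in rates, we estimate $-\ln q$ within $\gamma(1-\ln q)$ in quasi-polynomial time for fixed $\gamma$. This holds on DAGs of polylogarithmic depth, and on every DAG at most scalings of the rates (Corollary 1). We also obtain a friend recommendation guarantee on DAGs (Corollary 2).
- For fixed $\varepsilon$, we count the independent sets of any $n$-node bipartite graph within a factor $e^{\varepsilon n}$ in randomized polynomial time (Theorem 3).

Section II reviews earlier work, and Section III states the problem. Section IV proves the formula. Section V develops the algorithm, Section VI gives its applications, and Section VII concludes.

## II. Related Work

**Influence Computation.** Kempe et al. [2] formulated influence maximization under independent cascade. Chen et al. proved that exact evaluation is #P-hard and proposed a reduction to trees [3]. They proposed a reduction to DAGs for the linear threshold model [4]. Feng and Guo [5] gave a fully polynomial randomized approximation scheme for $1-q$ in DAGs, and proved that approximating $q$ is #BIS-hard. Feng, Fu and Guo [6] extended the scheme to all graphs and the hardness to undirected graphs. These two papers are the closest algorithmic work.

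**Failure Probabilities and Counting.** Applying Eq. 1 to all paths gives a lower bound on $q$ [8]. Applying it to edge-disjoint paths gives an upper bound [9]. Karger [10] approximates $q$ in undirected graphs whose minimum terminal cut is comparable to the global minimum cut.

Approximation schemes for #BIS cover special classes, such as small degrees [11] and expanders [12]. On all bipartite graphs, the Bethe approximation gives a lower bound [13]. On general graphs, counting independent sets within $e^{cn}$ is NP-hard for some $c>0$ [14]. We know of no earlier result with the guarantee of Theorem 2 or Theorem 3.

**Sources of the Techniques.** Lemma 1(a) is the binary case of the sequential perturbation identity of Hazan and Jaakkola [15]. Shpakova and Bach [16] used minimum cuts with logistic perturbations to obtain one-sided bounds on partition functions. Penalizing foresight by martingales is the information relaxation method of Brown, Smith and Sun [17]. Desai, Farias and Moallemi [18] optimize such penalties over a linear family. We also use standard distance rounding of cuts, decay of high degrees under noise [19], and online gradient ascent [20].

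Our additions are the exactness of the path packing in a DAG, and the proof that polynomial penalties of logarithmic degree nearly attain it.

## III. Preliminaries and Problem Formulation

### A. Independent Cascade

The network is a DAG $G=(V,E)$, possibly with parallel edges. Each edge $e$ is *live* independently with probability $w_e\in(0,1]$, and is otherwise *dead*. A node is influenced if a live path leads to it from $v_0$ [2].

As in [1], recommending $u$ adds an edge from $v_0$ to $u$, whose weight is the acceptance probability times the propagation probability. Edges entering $v_0$ are irrelevant and are deleted, so recommendations preserve acyclicity.

Fix a target $v\ne v_0$. A *path* means a path from $v_0$ to $v$ unless stated otherwise. Edges of weight 1 are *sure*. Number the remaining, *uncertain*, edges $1,\dots,m$ by the topological order of their tails. A set of uncertain edges is *separating* if it meets every path.

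A graph search detects the cases $q=0$ and $q=1$. We therefore assume that a path exists and that every path contains an uncertain edge.

### B. Problem Formulation

***Definition** 1:* The *rate* of edge $i$ is $r_i=-\ln(1-w_i)$. For $\lambda>0$, let $q_\lambda$ be the failure probability when every rate is multiplied by $\lambda$. Sure edges remain sure. The *failure exponent* is $\Lambda_\lambda=-\ln q_\lambda$. We write $q=q_1$ and $\Lambda=\Lambda_1$.

The function $\Lambda_\lambda$ is nondecreasing in $\lambda$. Given $0<\varepsilon\le1/2$, our problem is to compute a number $Z$ with

$$\Lambda_{1-\varepsilon}-\varepsilon\le Z\le\Lambda+\varepsilon.\tag{2}$$

Equivalently, $e^{-\varepsilon}q\le e^{-Z}\le e^{\varepsilon}q_{1-\varepsilon}$. There is no additive error in the probability.

We measure size by $N=|V|+|E|+\sum_i r_i$. For rational weights, $N$ is at most a constant times the input length. Failure occurs when all uncertain edges are dead, so $\Lambda\le N$. Running times count real arithmetic operations, including logarithms, exponentials and square roots.

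## IV. An Exact Formula for the Multipath Effect

### A. Random Capacities and Path Packings

Let $\xi_1,\dots,\xi_m$ be independent random variables, called *signals*. Edge $i$ has a capacity $c_i=c_i(\xi_i)\ge0$ of finite mean. Write $\xi_{\le i}=(\xi_1,\dots,\xi_i)$.

***Definition** 2:* A *packing* assigns a bounded measurable function $\varphi_P(\xi)\ge0$ to every path $P$, such that the loads $\ell_i=\sum_{P\ni i}\varphi_P$ satisfy

$$\mathbb E[\ell_i\mid\xi_{\le i}]\le c_i(\xi_i)\qquad(i=1,\dots,m).\tag{3}$$

Its *total* is $\sum_P\varphi_P$, and its *value* is the expected total.

The *canonical capacities* use signals uniform on $[0,1)$. With the odds $o_i=w_i/(1-w_i)$, they are

$$c_i^*(u)=\max\Big\{0,\ \ln\frac{o_iu}{1-u}\Big\},\qquad c_i^*(0)=0.$$

For $a\ge0$, solving for $u$ and then integrating the tail gives

$$\Pr[c_i^*>a]=\frac{o_i}{o_i+e^a},\qquad \mathbb E\min\{a,c_i^*\}=-\ln(1-w_i+w_ie^{-a}).\tag{4}$$

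In particular, $c_i^*$ is positive with probability $w_i$ and has mean $r_i$.

***Theorem** 1:* In a DAG with canonical capacities,

$$-\ln q=\sup_{\text{packings }\varphi}\ \sum_P\mathbb E\,\varphi_P.$$

For example, consider a single path with two uncertain edges. The constraints are $\varphi\le c_2^*$ and $\mathbb E[\varphi\mid\xi_1]\le c_1^*$. The best value is $\mathbb E\min\{c_1^*,r_2\}$, which equals $-\ln(1-w_1w_2)$ by Eq. 4.

### B. A Blocking Game

The proof passes through a one-player game. At step $i$, the player sees $\xi_i$ and chooses $x_i\in\{0,1\}$. Choosing $x_i=1$ blocks edge $i$ and costs $c_i$. At the end, the player also pays $g(x)$, where $g:\{0,1\}^m\to[0,\infty)$ is nonincreasing. Let $\Gamma(c,g)$ be the minimum expected cost.

Backward induction gives $\Gamma(c,g)=g_0$, where $g_m=g$ and

$$g_{i-1}(x)=\mathbb E\min\{g_i(x,0),\ c_i+g_i(x,1)\},\qquad x\in\{0,1\}^{i-1}.\tag{5}$$

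***Lemma** 1:* (a) Let $X_i$ indicate that edge $i$ is dead. Then $\Gamma(c^*,g)=-\ln\mathbb E\,e^{-g(X)}$.

(b) For two families of capacities, and any coupling of $c_i$ with $c_i'$ for each $i$,

$$\Gamma(c,g)\le\Gamma(c',g)+\sum_i\mathbb E(c_i-c_i')^+.$$

Proof: By induction, each $g_i$ is nonincreasing. Apply Eq. 4 to Eq. 5 with $a=g_i(x,0)-g_i(x,1)\ge0$. This yields

$$e^{-g_{i-1}(x)}=w_ie^{-g_i(x,0)}+(1-w_i)e^{-g_i(x,1)}.$$

Iterating proves (a). For (b), run Eq. 5 for both families. Step $i$ increases $\max_x(g_i(x)-g_i'(x))^+$ by at most $\mathbb E(c_i-c_i')^+$. ■

For $H>0$, let $g^H(x)$ be 0 if the blocked set is separating, and $H$ otherwise. Lemma 1(a) gives

$$\Gamma(c^*,g^H)=-\ln\big(q+(1-q)e^{-H}\big)\in[\Lambda-e^{N-H},\ \Lambda].\tag{6}$$

### C. Duality in Acyclic Networks

***Lemma** 2:* Suppose that the signals take finitely many values. Then some packing has total always at most $H$ and value at least $\Gamma(c,g^H)$.

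Proof: Maximizing the value subject to Eq. 3 and $\sum_P\varphi_P\le H$ is a feasible, bounded, finite linear program. Its dual has nonnegative variables $x_i(\xi_{\le i})$ and $z(\xi)$:

$$\text{minimize }\ \mathbb E\Big[\sum_ic_ix_i+Hz\Big]\quad\text{subject to }\ z+\sum_{i\in P}x_i\ge1\ \text{ for all }P,\xi.$$

It suffices to turn any dual solution into a strategy of no greater cost.

Give edge $i$ length $x_i$ and give sure edges length 0. Let $\operatorname{dist}(u)$ be the distance from $v_0$ to $u$, and let $u_i$ be the tail of edge $i$. Draw $\theta$ uniformly from $[0,1)$, and block edge $i$ exactly when

$$\operatorname{dist}(u_i)\le\theta<\operatorname{dist}(u_i)+x_i.$$

Every uncertain edge on a path from $v_0$ to $u_i$ has index below $i$. Hence this decision depends only on $\theta$ and $\xi_{\le i}$, and the strategy is legal. This is the step that needs acyclicity.

Fix $\xi$. Edge $i$ is blocked with probability at most $x_i$. If $\theta<\operatorname{dist}(v)$, every path contains an edge $(u,u')$ with $\operatorname{dist}(u)\le\theta<\operatorname{dist}(u')$. That edge has positive length and is blocked. Since $\operatorname{dist}(v)\ge1-z$, the final penalty is paid with probability at most $z$.

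The expected cost is therefore at most the dual objective, and some fixed $\theta$ does as well. ■

Proof of Theorem 1: Take a packing, and choose $H$ to bound its total. For every strategy,

$$\sum_P\varphi_P\le\sum_i\ell_ix_i+g^H(x).$$

Since $x_i$ depends only on $\xi_{\le i}$, Eq. 3 gives $\mathbb E[\ell_ix_i]\le\mathbb E[c_i^*x_i]$. Thus the value is at most $\Gamma(c^*,g^H)\le\Lambda$.

Conversely, round every signal down to a multiple of $1/Q$. This gives capacities $\hat c_i\le c_i^*$ with $\mathbb E(c_i^*-\hat c_i)\to0$ as $Q\to\infty$. By independence, a packing for the rounded signals is also a packing for the original ones. Lemmas 1(b) and 2 and Eq. 6 give one of value at least

$$\Lambda-e^{N-H}-\sum_i\mathbb E(c_i^*-\hat c_i).$$

Let $Q$ and $H$ tend to infinity. ■

## V. Failure Probability Computation

### A. Classic Approaches and Their Limitations

A natural rule processes a DAG in topological order and treats the in-neighbors of each node as independent. It can be wrong by an exponential factor. Let $v_0$ have a single edge, of weight $1/2$, to a node $u$. Join $u$ to $v$ by $t$ disjoint sure paths of two edges each. The rule returns $q=2^{-t}$, whereas $q=1/2$.

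Theorem 1 accounts for such overlaps, but its packings are arbitrary functions of all the signals. We next reduce the number of parameters needed to describe their loads.

### B. Smoothing a Packing

Split each uncertain edge into parallel edges with the same total rate and individual rates at most $\ln2$. This preserves every $q_\lambda$. Afterwards $m\le2N$ and $o_i\le1$, where $N$ still denotes the original size.

Let $Q$ be a power of two. From now on, $\xi_i$ is uniform on $\{0,\dots,Q-1\}$ and

$$c_i(\xi_i)=c_i^*(\xi_i/Q)\in[0,\ln Q].$$

Since $c_i^*$ is nondecreasing, the rounding losses on successive intervals telescope. Under the natural coupling,

$$\mathbb E(c_i^*-c_i)\le\int_{1-1/Q}^1c_i^*(u)\,du\le\frac{1+\ln Q}{Q}=:\kappa.\tag{7}$$

Identify each signal with its string of $\log_2Q$ bits. The Walsh functions $\chi_\alpha(\xi)=(-1)^{\alpha\cdot\xi}$, for $\alpha=(\alpha_1,\dots,\alpha_m)$, form an orthonormal basis. The *support* of $\alpha$ is $\{j:\alpha_j\ne0\}$, and its *degree* is the size of the support. Write $f^{>d}$ for the part of a function $f$ of degree greater than $d$.

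For $0<\eta<1$, obtain the *thinned signals* $\xi'$ by replacing each $\xi_i$ with 0, independently with probability $\eta$. Since $c_i(0)=0$, thinning never increases a capacity.

***Lemma** 3:* Suppose that the thinned signals admit a packing of value $W$ with all loads at most $H$. Then the signals $\xi$ admit a packing of value $W$ whose loads satisfy

$$0\le\ell_i\le H,\qquad\|\ell_i^{>d}\|_2\le He^{-\eta d/2}\quad\text{for all }i,d.$$

Proof: Let $\varphi'$ be the given packing, with loads $\ell_i'$. Define $\varphi_P(\xi)=\mathbb E[\varphi_P'(\xi')\mid\xi]$. The value and the bound on the loads are preserved. The pairs $(\xi_j,\xi_j')$ are independent, so

$$\mathbb E[\ell_i\mid\xi_{\le i}]=\mathbb E\big[\,\mathbb E[\ell_i'\mid\xi'_{\le i}]\ \big|\ \xi_{\le i}\big]\le\mathbb E[c_i(\xi_i')\mid\xi_i]\le c_i(\xi_i).$$

Thus $\varphi$ is a packing.

On one coordinate, the averaging operator is $Tf=(1-\eta)f+\eta f(0)$. It maps functions of $\xi_j'$ to functions of $\xi_j$, and preserves constants and means. If $\mathbb Ef(\xi_j')=0$, then

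$$\mathbb E\,(Tf)(\xi_j)^2=(1-\eta)^2\operatorname{Var}f(\xi_j)\le(1-\eta)^2\,\mathbb Ef(\xi_j)^2\le(1-\eta)\,\mathbb Ef(\xi_j')^2.$$

In each coordinate, split the function space into constants and mean-zero functions. This gives an orthogonal decomposition $\ell_i'=\sum_Sf_S$, where $S$ is the set of coordinates with a mean-zero factor.

The function $T^{\otimes m}f_S$ lies in the span of the Walsh functions with support exactly $S$. Operator norms multiply under tensor products, so its squared norm is at most $(1-\eta)^{|S|}\|f_S\|_2^2$. Summing over $|S|>d$ gives $\|\ell_i^{>d}\|_2^2\le(1-\eta)^dH^2$. ■

### C. Minimum Cuts with Corrected Capacities

The algorithm searches for corrections to the capacities, and never stores a packing. Let $\mathcal A_i$ be the set of $\alpha$ of degree at most $d$ whose support contains an index greater than $i$. For a coefficient vector $a=(a_{i\alpha})$, define

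$$y_i(\xi)=\sum_{\alpha\in\mathcal A_i}a_{i\alpha}\chi_\alpha(\xi),\qquad F(a,\xi)=\min_{C\text{ separating}}\ \sum_{i\in C}\big(c_i(\xi_i)+y_i(\xi)\big).$$

Let $\Phi(a)=\mathbb EF(a,\xi)$. By the choice of $\mathcal A_i$,

$$\mathbb E[y_i\mid\xi_{\le i}]=0.\tag{8}$$

Separating sets need not be minimal. To compute $F$, take every edge of negative corrected capacity, and add a minimum cut of the remaining network, giving sure edges infinite capacity. There are at most $K=m(mQ)^d$ coefficients.

---

**Algorithm 1** Failure Exponent Computation

**Input:** The split DAG, nodes $v_0,v$, and parameters $Q,\eta,H,\delta$ with $0<\delta<mH$;
**Output:** An estimate $Z$;

1: Set $d=\lceil(2/\eta)\ln(mH/\delta)\rceil$, $\rho=H\sqrt m$, $J=m\ln Q+\rho\sqrt K$, and $M=\lceil8J^2/\delta^2\rceil$;
2: Initialize $a^1=0$;
3: **for** $t=1$ to $M$ **do**
4: &emsp;Draw fresh signals $\xi^t$, and compute $F(a^t,\xi^t)$ and a minimizing set $C^t$;
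5: &emsp;Set $b^t_{i\alpha}=\mathbf 1[i\in C^t]\,\chi_\alpha(\xi^t)$ for all $i$ and $\alpha\in\mathcal A_i$;
6: &emsp;Let $a^{t+1}$ be the projection of $a^t+\rho\,b^t/\sqrt{KM}$ onto the ball $\|a\|_2\le\rho$;
7: **return** $Z=\frac1M\sum_tF(a^t,\xi^t)$;

---

***Lemma** 4:* Suppose that the thinned signals admit a packing of value $W$ with all loads at most $H$. With probability at least $3/4$, Algorithm 1 returns

$$W-3\delta\le Z\le\Lambda+\delta.$$

Its running time is polynomial in $N$, $K$, $H$ and $1/\delta$.

Proof: We first show that $\Phi(a)\le\Lambda$ for every $a$. By Lemma 1(b) and Eq. 6, $\Gamma(c,g^{H'})\le\Lambda$ for every $H'$. There are finitely many strategies, and every signal vector has positive probability. Taking $H'$ large, we obtain a strategy $x$ that always blocks a separating set and has expected cost at most $\Lambda$. By Eq. 8,

$$\Phi(a)\le\mathbb E\sum_i(c_i+y_i)x_i=\mathbb E\sum_ic_ix_i\le\Lambda.\tag{9}$$

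Next we exhibit a good coefficient vector. Take the packing from Lemma 3, and set $a^*_{i\alpha}=\mathbb E[\ell_i\chi_\alpha]$. Parseval's identity gives $\|a^*\|_2\le\rho$. The corresponding correction $y_i$ is the part of $\ell_i-\mathbb E[\ell_i\mid\xi_{\le i}]$ of degree at most $d$.

Let $\Delta_i$ be the omitted part. Lemma 3 gives $\|\Delta_i\|_2\le\delta/m$, and Eq. 3 gives $c_i+y_i\ge\ell_i-|\Delta_i|$. A separating set meets every path, so

$$F(a^*,\xi)\ge\sum_P\varphi_P(\xi)-\sum_i|\Delta_i(\xi)|.$$

Taking expectations,

$$\Phi(a^*)\ge W-\delta.\tag{10}$$

Finally we analyze the iteration, following [20]. Put $s=\rho/\sqrt{KM}$. The set $C^t$ is also feasible in the minimum defining $F(a^*,\xi^t)$. Moreover, $\|b^t\|_2^2\le K$, and projection does not increase the distance to $a^*$. Hence

$$F(a^*,\xi^t)-F(a^t,\xi^t)\le\langle b^t,a^*-a^t\rangle\le\frac{\|a^t-a^*\|_2^2-\|a^{t+1}-a^*\|_2^2}{2s}+\frac{sK}2.$$

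Averaging over $t$ gives

$$Z\ge\frac1M\sum_tF(a^*,\xi^t)-\rho\sqrt{K/M}\ge\frac1M\sum_tF(a^*,\xi^t)-\delta.\tag{11}$$

We have $|F|\le J$ on the ball. Both $F(a^t,\xi^t)-\Phi(a^t)$ and $F(a^*,\xi^t)-\Phi(a^*)$ are therefore martingale difference sequences with variances at most $J^2$. By Chebyshev's inequality, each of their averages exceeds $\delta$ in absolute value with probability at most $1/8$. Outside these two events, Eq. 9 gives $Z\le\Lambda+\delta$, and Eqs. 10 and 11 give $Z\ge W-3\delta$. ■

***Theorem** 2:* For every DAG and $0<\varepsilon\le1/2$, a randomized algorithm computes a number $Z$ satisfying Eq. 2 with probability at least $3/4$, in time

$$(N/\varepsilon)^{O(\varepsilon^{-1}\log(N/\varepsilon))}.$$

Proof: Set $\lambda=1-\varepsilon$, $\eta=\varepsilon/2$, $\delta=\varepsilon/5$ and $H=N+\ln(1/\delta)$. Choose $Q$ polynomial in $N/\varepsilon$ with $m\kappa\le\delta$.

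Let $c_i^\lambda$ be the canonical capacity for the rate $\lambda r_i$. By convexity, its odds satisfy $e^{\lambda r_i}-1\le\lambda o_i$. Since $o_i\le1$, Eq. 4 gives, for all $a\ge0$,

$$\frac{\Pr[c_i^\lambda>a]}{\Pr[c_i^*>a]}\le\frac{\lambda(o_i+e^a)}{\lambda o_i+e^a}=1-\frac{\varepsilon e^a}{\lambda o_i+e^a}\le1-\eta.$$

Thus $c_i^\lambda$ is stochastically dominated by the variable that equals $c_i^*$ with probability $1-\eta$ and 0 otherwise. By Eq. 7, it can be coupled with the thinned capacity $c_i'=c_i(\xi_i')$ so that $\mathbb E(c_i^\lambda-c_i')^+\le\kappa$.

Apply Lemma 1(b), and Eq. 6 at the scaled rates:

$$\Gamma(c',g^H)\ge\Lambda_\lambda-e^{N-H}-m\kappa\ge\Lambda_\lambda-2\delta.$$

Lemma 2 supplies a packing for the thinned signals with value at least $\Lambda_\lambda-2\delta$ and loads at most $H$. Lemma 4 now gives Eq. 2. The running time follows from $d=O(\varepsilon^{-1}\log(N/\varepsilon))$. ■

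## VI. Applications

### A. Guarantees without Changing the Rates

***Corollary** 1:* Let $G$ be a DAG and $0<\gamma\le1/2$. Each estimate below succeeds with probability at least $3/4$.

(a) If every path starting at $v_0$ has at most $h$ edges, then $\Lambda$ can be estimated within $\gamma(1+\Lambda)$ in time $(N/\gamma)^{O(h\gamma^{-1}\log(N/\gamma))}$.

(b) For every $\lambda\in(0,1]$ outside a set of Lebesgue measure at most $\gamma$, the exponent $\Lambda_\lambda$ can be estimated within $\gamma(1+\Lambda_\lambda)$ in time $\exp\big(O(\gamma^{-2}\log^3(N/\gamma))\big)$.

Proof: For (a), we may assume that $h\le N$ and that all nodes are reachable from $v_0$. Partition the uncertain edges into $h$ classes by the length of the longest path from $v_0$ to their tails. No path uses two edges of one class.

Fix a class and condition on all other edges. Then failure is either impossible, or occurs exactly when a particular subset of the class is dead. Hence $q=\mathbb Ee^{-Y}$, where $Y$ is either infinite or the total rate of that subset. Scaling this class by $\lambda\le1$ changes $q$ to $\mathbb Ee^{-\lambda Y}\le q^\lambda$, by Jensen's inequality.

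Scaling the classes in turn gives $\Lambda_{1-\varepsilon}\ge(1-\varepsilon)^h\Lambda\ge(1-h\varepsilon)\Lambda$. Apply Theorem 2 with $\varepsilon=\gamma/h$.

For (b), take $\varepsilon=\gamma^2/(4\ln(1+N))$ and $s=-\ln(1-\varepsilon)\le2\varepsilon$. On $t\le0$, the function $\psi(t)=\ln(1+\Lambda_{e^t})$ is nondecreasing with values in $[0,\ln(1+N)]$. Therefore

$$\int_{-\infty}^0\big(\psi(t)-\psi(t-s)\big)\,dt\le s\ln(1+N)\le\gamma^2/2.$$

The integrand exceeds $\gamma/2$ on a set of measure at most $\gamma$. Substituting $\lambda=e^t$ does not increase this measure. For all other $\lambda$,

$$\Lambda_\lambda-\Lambda_{(1-\varepsilon)\lambda}\le\tfrac\gamma2(1+\Lambda_\lambda).$$

Apply Theorem 2 to the network scaled by $\lambda$, and use $\varepsilon\le\gamma/2$. ■

### B. Friend Recommendation

Fix an audience $U\subseteq V\setminus\{v_0\}$. Let $\operatorname{miss}_\lambda(R)$ be the expected number of its members who remain uninfluenced when the set $R$ is recommended and all rates are scaled by $\lambda$. Minimizing this quantity is equivalent to maximizing the spread within $U$.

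A ratio of $1-1/e$ for the spread says little when almost the whole audience is already reached. The next guarantee remains multiplicative in that regime. Here $N$ includes all candidate edges.

***Corollary** 2:* In a DAG, with probability at least $3/4$, one can find a set $R$ of at most $k$ recommendations such that

$$\operatorname{miss}_1(R)\le e^{2\varepsilon}\min_{|R'|\le k}\operatorname{miss}_{1-\varepsilon}(R'),$$

in time $|V|^k(N/\varepsilon)^{O(\varepsilon^{-1}\log(N/\varepsilon))}$.

Proof: Apply Theorem 2 to every candidate set and every target in $U$. Medians of $O((k+1)\log N)$ runs make all estimates valid simultaneously with probability at least $3/4$. For each $R'$, the sum of the estimated failure probabilities lies between $e^{-\varepsilon}\operatorname{miss}_1(R')$ and $e^\varepsilon\operatorname{miss}_{1-\varepsilon}(R')$. Return the set with the smallest sum. ■

### C. Independent Sets in Bipartite Graphs

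On the networks that encode #BIS, the loads can be bounded by a constant. Algorithm 1 then runs in polynomial time.

***Theorem** 3:* Let $I$ be the number of independent sets in an $n$-node bipartite graph, and let $0<\varepsilon\le1/2$. With probability at least $3/4$, one can estimate $\ln I$ within $\varepsilon n$, and hence within a factor $1\pm3\varepsilon$, in time $(n/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$.

Proof: An edgeless graph has $I=2^n$, so assume there is an edge. Direct all edges from left to right and make them sure. Join $v_0$ to each left node, and each right node to $v$, with weight $1/2$. The $m=n$ uncertain edges correspond to the nodes. Failure means that the live ones form an independent set, so $\Lambda=n\ln2-\ln I$.

Set $\eta=\varepsilon/6$, $H=\ln(6/\varepsilon)$ and $\delta=\varepsilon n/6$. Choose $Q$ polynomial in $1/\varepsilon$ with $\kappa\le\varepsilon/6$.

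Let $\tau(x)$ be the fewest additional edges that must be blocked to make $x$ separating. Every live set is an independent set together with $\tau(X)$ further nodes. Summing over independent sets and their supersets gives

$$\mathbb Ee^{-H\tau(X)}\le q(1+e^{-H})^n.$$

By Lemma 1(a), $\Gamma(c^*,H\tau)\ge\Lambda-ne^{-H}$. Rounding and thinning only decrease the capacities, and reduce each mean by at most $\kappa+\eta\ln2$. Lemma 1(b) therefore gives, for the thinned capacities,

$$\Gamma(c',H\tau)\ge\Lambda-\varepsilon n/2.\tag{12}$$

Now maximize the value of a packing for the thinned signals subject to $\ell_i\le H$ for all $i$. The dual program minimizes $\mathbb E\sum_i(c_i'x_i+Hz_i)$ over nonnegative $x_i(\xi'_{\le i})$ and $z_i(\xi')$. For each path, with uncertain edges $i$ and $j$, it requires

$$x_i+z_i+x_j+z_j\ge1.$$

To round a dual solution, draw $\theta$ uniformly from $(0,1)$. Put $\theta_i=\theta$ on the edges leaving $v_0$, and $\theta_i=1-\theta$ on the edges entering $v$. Block edge $i$ when $x_i\ge\theta_i$. This is a legal strategy, and for fixed signals it blocks $i$ with probability at most $x_i$.

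The set $\{i:x_i+z_i\ge\theta_i\}$ is separating, because the two thresholds on each path sum to 1. Hence the expectation of $\tau$ over $\theta$ is at most $\sum_iz_i$. The dual optimum is thus at least $\Gamma(c',H\tau)$.

By Eq. 12, Lemma 4 applies with $W\ge\Lambda-\varepsilon n/2$, and gives $|Z-\Lambda|\le\varepsilon n$. The degree is

$$d=\lceil(12/\varepsilon)\ln(6H/\varepsilon)\rceil=O(\varepsilon^{-1}\log(1/\varepsilon)).$$

Return $n\ln2-Z$. The relative guarantee follows from $I\ge2^{n/2}$. ■

## VII. Conclusion

In an acyclic network, the contributions of overlapping paths add exactly when edge capacities are random and are enforced in conditional expectation. Smoothing this packing gives a quasi-polynomial algorithm for arbitrarily small failure probabilities, up to a small change in rates. It also gives a polynomial-time scheme for the logarithm of #BIS.

These results do not give a fully polynomial scheme for $q$ or for #BIS itself. They also do not cover networks with cycles. There, every packing still gives a lower bound on $-\ln q$, but the rounding in Lemma 2 may depend on signals not yet revealed. Extending Theorem 2 to such networks, and making it polynomial for fixed $\varepsilon$, remain open.
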